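\documentclass[aps,pre,twocolumn,10pt]{revtex4-2}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}_-}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\ux}{\underline{\mathbf{x}}}
\newcommand{\uz}{\underline{\mathbf{z}}}
\newcommand{\Dz}{\mathcal{D}_{\mathbf{z}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A short proof of local filter injectivity in quantum reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reservoir computer represents a time series faithfully when different input sequences produce different state sequences. Mart\'inez-Pe\~na and Ortega gave a rank condition under which a contractive reservoir, classical or quantum, has this property near the inputs that produce a constant output. This paper proves their result in a few lines from the fundamental theorem of calculus and the contraction principle. The proof needs neither a local injectivity theorem nor a comparison of neighborhoods attached to different states. It gives the full conclusion whenever finitely many input values sustain the constant output, which is automatic for compact input spaces. When there are infinitely many, a one-qubit example shows that the original statement can fail, and the same proof gives a corrected one. We also correct the accompanying global criterion and shorten the proof of the theorem on constant filters of contracted-encoding channels.
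\end{abstract}

\maketitle

\section{Introduction}

Quantum reservoir computing (QRC) processes a time series by letting it drive a fixed quantum system and training only a readout \cite{FN}. In finite dimensions these models are state-affine systems (SAS), and a contraction condition makes their states a well-defined function of the inputs, called the filter \cite{MO23}. Contraction does not ensure that the filter tells inputs apart, and this remains a concern in the design of reservoirs \cite{monitored,dephasing}.

Mart\'inez-Pe\~na and Ortega \cite{MO} studied the injectivity of the filter through the rank of the derivative of the state map with respect to the input. The result we regard as their main theorem, and the only one with a long proof, is Proposition~11 of Ref.~\cite{MO}. It says that if the rank is full at every input value that fixes a given state, then the filter is injective near every sequence of such values. The difficulty is to find one input neighborhood on which the state map is injective for all nearby states. In Ref.~\cite{MO}, the Local Injectivity Theorem is applied at each state, and an argument with inradii and minimizing sequences is used to keep the resulting neighborhoods from shrinking. We know of no other proof.

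We show that this part of the argument can be dropped. The difference between the responses to two inputs equals a matrix times the difference of the inputs. That matrix is continuous in the state and both inputs together, so it has full rank near any point at which it has full rank.

The factorization is the classical Hadamard lemma, and its use as a test of injectivity is standard (see Ref.~\cite{FMR} for criteria based on mean value theorems). The passage from one-step injectivity to filter injectivity is due to Manjunath and collaborators \cite{Man,MCS}. The contraction principle on sequence spaces is used as in Ref.~\cite{GO18}, and the estimate that yields an invariant ball is taken from Ref.~\cite{MO}. Other approaches to invertibility use the inverse function theorem on sequence spaces \cite{GO19} or strong monotonicity \cite{ZWM}. Our proofs invoke no result from these papers.

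Two statements in Ref.~\cite{MO} cannot be proved in their printed generality, because they admit counterexamples. Proposition~11 can fail when infinitely many input values fix the same state, which under its hypotheses requires a noncompact input space. The global criterion, Proposition~5, can fail even for a compact interval of inputs. In both cases we give a one-qubit counterexample and prove a replacement.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:inj} introduces the factorization, treats global injectivity in Proposition~\ref{prop:global}, and proves the main result, Theorem~\ref{th:main}, independently of that proposition. Section~\ref{sec:ce} contains a short proof of Theorem~19 of Ref.~\cite{MO} on contracted-encoding channels, and Sec.~\ref{sec:disc} concludes.

\section{Notation, definitions, and preliminary discussion}\label{sec:def}

A \emph{reservoir map} is a map $F:V\times D_n\to V$, where $V\subset\R^N$ is nonempty and closed and $D_n\subset\R^n$. Neighborhoods in $V$ and $D_n$ refer to the relative topologies. We write $F_\bx:=F(\bx,\cdot)$. We call $F$ \emph{contractive} if, for some norm and some $0\le c<1$,
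\begin{equation}
\|F(\bx,\bz)-F(\bx',\bz)\|\le c\|\bx-\bx'\|
\end{equation}
for all $\bx,\bx'\in V$ and $\bz\in D_n$. We call $F$ \emph{differentiable} if it is the restriction of a $C^1$ map, also denoted by $F$, on an open set $\Omega\supset V\times D_n$ (see Remark~\ref{rem:hyp}). Its $N\times n$ Jacobian with respect to the input is $\Dz F$.

\subsection{Echo state property and filters}\label{sec:esp}

Let $\Zm=\{\dots,-1,0\}$. A \emph{solution} for the input $\uz\in(D_n)^{\Zm}$ is a sequence $\ux\in V^{\Zm}$ with $\bx_t=F(\bx_{t-1},\bz_t)$ for all $t$. Equivalently, it is a fixed point of the map
\begin{equation}
\Phi_{\uz}(\ux)_t:=F(\bx_{t-1},\bz_t).
\end{equation}
The \emph{echo state property} (ESP) holds if each input has exactly one solution $U_F(\uz)$, and $U_F$ is then the \emph{filter}. Solutions continue uniquely forward in time, so bi-infinite inputs need no separate treatment.

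If $F$ is contractive, then $\Phi_{\uz}$ contracts the distance $\sup_t\|\bx_t-\bx'_t\|$ by the factor $c$. Each input therefore has at most one bounded solution. When $V$ is bounded, as it is for quantum reservoirs, Banach's fixed-point theorem gives the ESP. When $V$ is unbounded, one may either assume the ESP or let $U_F(\uz)$ denote the bounded solution whenever it exists. The proof of Theorem~\ref{th:main} constructs bounded solutions and is valid under both conventions.

\subsection{Fixed points and constant outputs}

For contractive $F$, let $\bx^*(\bz)$ be the unique fixed point of $F(\cdot,\bz)$. The \emph{fiber} of a state $\xb$ is
\begin{equation}
(\bx^*)^{-1}(\xb)=\{\ba\in D_n\mid F(\xb,\ba)=\xb\}.
\end{equation}
By the definition of a solution, an input produces the constant output $(\dots,\xb,\xb)$ exactly when all its entries lie in this fiber.

\subsection{SAS representation}

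A QRC system is a family of quantum channels $T(\cdot,\bz)$ acting on the density matrices of a finite-dimensional Hilbert space. Channels are linear and preserve the trace, so in Bloch coordinates the system takes the SAS form
\begin{equation}
F(\bx,\bz)=p(\bz)\bx+q(\bz)
\end{equation}
on a compact set $V$ \cite{MO23}. For a qubit we write $\rho=(I+\sum_jx_j\sigma_j)/2$, with $\sigma_j$ the Pauli matrices. Then $V$ is the Euclidean unit ball of $\R^3$, and $\mathbf e_3=(0,0,1)^\top$ represents $|0\rangle\langle0|$.

\section{Results}

\subsection{Injective filters}\label{sec:inj}

\begin{definition}[\cite{MCS,MO}]
The restriction of $F$ to a product $V'\times D'$ is \emph{state-input invertible} (SI-invertible) if $F_\bx$ is injective on $D'$ for every $\bx\in V'$.
\end{definition}

For differentiable $F$, define the \emph{averaged Jacobian}
\begin{equation}
M(\bx,\bz,\bz'):=\int_0^1\Dz F\bigl(\bx,\bz+s(\bz'-\bz)\bigr)\,ds .
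\end{equation}
It is defined and continuous on the open set of triples for which the segment $\{\bx\}\times[\bz,\bz']$ lies in $\Omega$, and $M(\bx,\bz,\bz)=\Dz F(\bx,\bz)$. The fundamental theorem of calculus gives
\begin{equation}\label{eq:secant}
F(\bx,\bz')-F(\bx,\bz)=M(\bx,\bz,\bz')(\bz'-\bz).
\end{equation}

We first record the global consequence of this identity. Let $V_R:=\{U_F(\uz)_0\mid\uz\in(D_n)^{\Zm}\}$ be the set of reachable states.

\begin{proposition}\label{prop:global}
Let $F$ have the ESP.
\begin{enumerate}[(i)]
\item $U_F$ is injective if and only if $F_\bx$ is injective for every $\bx\in V_R$.
\item Let $F$ be differentiable and $D_n$ convex. If $M(\bx,\bz,\bz')$ has rank $n$ for all $\bx\in V_R$ and all $\bz\ne\bz'$ in $D_n$, then $U_F$ is injective. For $n=1$ the converse holds.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Every entry of a solution is reachable, by a shift of time. If $\uz$ and $\uz'$ share the solution $\ux$, then $F_{\bx_{t-1}}(\bz_t)=F_{\bx_{t-1}}(\bz'_t)$ for all $t$, which proves sufficiency. Conversely, suppose that $F_\bx(\bz)=F_\bx(\bz')$ with $\bx\in V_R$ and $\bz\ne\bz'$. Appending $\bz$ or $\bz'$ to an input that reaches $\bx$ gives two inputs with the same solution. Part (ii) follows from (i) and \eqref{eq:secant}.
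\end{proof}

Proposition~5 of Ref.~\cite{MO} asserts that a SAS with the ESP has an injective filter as soon as $\Dz F$ has rank $n$ on $V_R\times D_n$. The next example shows that $M$ cannot be replaced by $\Dz F$ in this way.

\begin{example}\label{ex:global}
Take the qubit model of Example~24 in Ref.~\cite{MO}, with reset rate $2/3$ and $D_1=[0,2\pi]$:
\begin{equation*}
T(\rho,z)=\tfrac13e^{-iz\sigma_2/2}\rho\,e^{iz\sigma_2/2}+\tfrac23|0\rangle\langle0| .
\end{equation*}
Here $F(\bx,z)=\frac13R_z\bx+\frac23\mathbf e_3$, where $R_z$ is the rotation by $z$ about the second axis. This map is contractive, and every state in its image has $x_3\ge1/3$. On $V_R\times D_1$ we therefore have
\begin{equation*}
\|\partial_zF(\bx,z)\|_2=\tfrac13\sqrt{x_1^2+x_3^2}\ge\tfrac19 ,
\end{equation*}
so the hypotheses of that proposition hold. Nevertheless, the constant inputs $0$ and $2\pi$ have the same output.
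\end{example}

The pointwise rank condition does suffice locally. When $Z$ is the whole fiber, parts (i) and (ii) below are the two conclusions of Proposition~11 in Ref.~\cite{MO}.

\begin{theorem}\label{th:main}
Let $F$ be contractive and differentiable, let $\xb\in V$, and let $Z\subset(\bx^*)^{-1}(\xb)$. Suppose that $\Dz F(\xb,\ba)$ has rank $n$ for every $\ba\in Z$.

If $Z$ is finite, which is automatic when $D_n$ is compact and $Z$ is the whole fiber, then:
\begin{enumerate}[(i)]
\item There are open neighborhoods $V_0$ of $\xb$ and $O_\ba$ of each $\ba\in Z$ such that $F(V_0\times O_\ba)\subset V_0$ and $F$ is SI-invertible on $V_0\times O_\ba$.
\item For every $(\ba_t)\in Z^{\Zm}$, the filter $U_F$ maps $\prod_tO_{\ba_t}$ injectively into $(V_0)^{\Zm}$.
\end{enumerate}
For $Z$ of arbitrary cardinality:
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item For every $(\ba_t)\in Z^{\Zm}$ there are open neighborhoods $O_t$ of $\ba_t$ such that $U_F$ is injective on $\prod_tO_t$.
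\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $Z$ is nonempty. Let $B_r$ and $K_r$ be the open and closed balls in $V$ with center $\xb$ and radius $r$.

Fix $\ba\in Z$. The continuous function $\det(M^\top M)$ is nonzero at $(\xb,\ba,\ba)$. Hence it is nonzero on $B_{r_\ba}\times W_\ba\times W_\ba$ for some $r_\ba>0$ and some open neighborhood $W_\ba$ of $\ba$ in $D_n$. By \eqref{eq:secant},
\begin{equation}\label{eq:inj}
F_\bx\text{ is injective on }W_\ba\text{ for all }\bx\in B_{r_\ba}.
\end{equation}
For $r>0$, the set
\begin{equation*}
O_\ba(r):=\{\bz\in W_\ba\mid\|F(\xb,\bz)-\xb\|<(1-c)r\}
\end{equation*}
is an open neighborhood of $\ba$. Since $\|F(\bx,\bz)-\xb\|\le c\|\bx-\xb\|+\|F(\xb,\bz)-\xb\|$, we have
\begin{equation}\label{eq:inv}
F\bigl(K_r\times O_\ba(r)\bigr)\subset B_r .
\end{equation}

(i) Take $r:=\min_{\ba\in Z}r_\ba$, $V_0:=B_r$, and $O_\ba:=O_\ba(r)$, and apply \eqref{eq:inj} and \eqref{eq:inv}.

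(ii) Let $\uz\in\prod_tO_{\ba_t}$. By \eqref{eq:inv}, the contraction $\Phi_{\uz}$ maps the complete metric space $(K_r)^{\Zm}$ into its subset $(V_0)^{\Zm}$. It thus has a fixed point in $(V_0)^{\Zm}$, which is $U_F(\uz)$. If $\uz,\uz'\in\prod_tO_{\ba_t}$ have the same image $\ux$, then $F(\bx_{t-1},\bz_t)=\bx_t=F(\bx_{t-1},\bz'_t)$, and \eqref{eq:inj} gives $\bz_t=\bz'_t$ for all $t$.

(iii) Put $s_t:=\min_{t\le\tau\le0}r_{\ba_\tau}$ and $O_t:=O_{\ba_t}(s_t)$, so that $0<s_{t-1}\le s_t\le r_{\ba_t}$. For $\uz\in\prod_tO_t$, \eqref{eq:inv} shows that $\Phi_{\uz}$ maps $\prod_tK_{s_t}$ into $\prod_tB_{s_t}$. Its fixed point $\ux=U_F(\uz)$ therefore has $\bx_{t-1}\in B_{r_{\ba_t}}$, and \eqref{eq:inj} applies as in (ii).

Finally, if $Z$ is the whole fiber, it is closed in $D_n$. It is discrete by \eqref{eq:inj} with $\bx=\xb$, and hence finite when $D_n$ is compact.
\end{proof}

\begin{remark}
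\emph{Comparison with the original proof.} The three sentences leading to \eqref{eq:inj} replace the first and longest part of the proof in Ref.~\cite{MO}. That part chooses an input neighborhood for each state and argues that the inradius, though possibly discontinuous, attains its minimum over a compact ball. This step is not justified as written, since a positive discontinuous function on a compact set can have infimum zero. It could be repaired by applying the Local Injectivity Theorem to $(\bx,\bz)\mapsto(\bx,F(\bx,\bz))$, but \eqref{eq:secant} makes that theorem unnecessary. The proof above also checks that the filter takes values in $(V_0)^{\Zm}$, which is left implicit in Ref.~\cite{MO}.
\end{remark}

\begin{remark}\label{rem:hyp}
\emph{Reading of the hypotheses.} We have read ``differentiable'' in Ref.~\cite{MO} as $C^1$ and ``maximal rank'' as rank $n$. Both are required by the Local Injectivity Theorem used there, and the statement is false under the weaker readings. The map $F(x,z)=z+2z^2\sin(1/z)$ on $[-1,1]\times[-\frac14,\frac14]$, with $F(x,0)=0$, has input derivative $1$ at its only zero $z=0$. That derivative takes both signs in every neighborhood of $0$, so $F_x$ is injective on none of them. Likewise, $F(x,\bz)=z_1$ on $[-1,1]\times[-1,1]^2$ has the largest rank possible for $N=1$ and ignores $z_2$.
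\end{remark}

\begin{remark}
\emph{SAS systems.} If $F(\bx,\bz)=p(\bz)\bx+q(\bz)$ and $p(\bz)$ has operator norm less than $1-\epsilon$ for all $\bz$, then $F$ is contractive and
\begin{equation*}
\Dz F(\xb,\ba)=\bigl(\mathcal Dp(\ba)(\cdot)\bigr)\xb+\mathcal Dq(\ba).
\end{equation*}
Theorem~\ref{th:main} then gives Proposition~15 of Ref.~\cite{MO} for finite fibers. The choice $Z=\{\ba\}$ gives Corollary~16 of that paper with no assumption on the rest of the fiber, because $(O_\ba)^{\Zm}$ contains an open ball around $(\dots,\ba,\ba)$ for the supremum distance. The product topology cannot be used instead: in Example~\ref{ex:global}, changing an arbitrarily remote input from $0$ to $2\pi$ leaves the output unchanged.
\end{remark}

Finiteness of $Z$ entered (i) and (ii) only through the choice of a common radius in \eqref{eq:inj}. The proof therefore covers every infinite $Z$ that admits one. An example is a scalar encoding with $D_1=\R$ that is periodic in the input, since the fiber then consists of translates of finitely many points. A common radius is also necessary, because (i) provides one. Reference~\cite{MO} asserts (i) and (ii) for all fibers, without requiring $V_0$ to be open. We now show that this is false, so that (iii) has to take their place in general.

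\begin{example}\label{ex:infinite}
Let $D_1=(0,1]$ and
\begin{equation*}
f(u,z):=\tfrac12(z-u)\sin(\pi/z),\qquad u\in[-1,1],
\end{equation*}
so that $|f|\le1$. Consider the qubit channel that measures $\sigma_3$ and, on the outcome $u=\pm1$, prepares $(I+f(u,z)\sigma_3)/2$. Since $f$ is affine in $u$, its SAS representation is $F(\bx,z)=f(x_3,z)\mathbf e_3$. This map is smooth for $z>0$ and contractive with $c=1/2$. The fiber of $\xb=\mathbf 0$ is $\{1/k\mid k=1,2,\dots\}$. The rank condition holds on all of it, because $|\partial_zf(0,1/k)|=\pi k/2$.

Let $O_{1/k}$ be any neighborhoods of the points $1/k$. The function $f(0,\cdot)$ has a simple zero at $1/2$, so on $O_{1/2}$ it takes every value in some interval $(0,\eta)$. Choose $k>1/\eta$, then $y\in O_{1/k}$ with $y<1/k$, and then $w\in O_{1/2}$ with $f(0,w)=y$. The distinct inputs
\begin{equation*}
(\dots,\tfrac12,\tfrac12,w,\tfrac1k)\quad\text{and}\quad(\dots,\tfrac12,\tfrac12,w,y)
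\end{equation*}
both lie in $\cdots\times O_{1/2}\times O_{1/2}\times O_{1/k}$. Since $f(y,1/k)=f(y,y)=0$, both produce the output $(\dots,\mathbf 0,\mathbf 0,y\mathbf e_3,\mathbf 0)$. Thus (ii) fails for every choice of neighborhoods. So does (i), because any invariant set $V_0$ that contains $\mathbf 0$ also contains $y\mathbf e_3$. As $F$ is a SAS, the example applies equally to Proposition~15 of Ref.~\cite{MO}.
\end{example}

\subsection{Contracted-encoding quantum channels}\label{sec:ce}

A \emph{contracted-encoding channel} \cite{MO} has the form $T(\rho,\bz)=\cE(\cJ(\rho,\bz))$. Here each $\cJ(\cdot,\bz)$ is a channel, and $\cE$ is a channel that contracts the trace distance between density matrices by a factor $c<1$. Let $\rho^*_\cE$ be the unique density matrix fixed by $\cE$. Channels do not increase the trace distance, so $T$ is contractive and has the ESP by Sec.~\ref{sec:esp}.

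The following is Theorem~19 of Ref.~\cite{MO}, without its assumption that $D_n$ is compact. The ingredients are those of the original proof. We shorten it by reading all the conditions off one equation.

\begin{theorem}\label{th:ce}
Let $T$ be a contracted-encoding channel.
\begin{enumerate}[(i)]
\item If $\cJ(\rho^*_\cE,\bz)=\rho^*_\cE$ for all $\bz\in D_n$, then $U_T$ is constant with value $\rho^*_\cE$.
\item Suppose that $U_T$ is constant with value $\rho^*_T$ and that $\cE$ is invertible as a linear map. Then $\rho':=\cJ(\rho^*_T,\bz)$ does not depend on $\bz$, and the conditions
\begin{equation*}
\text{1. }\rho^*_\cE=\rho^*_T,\qquad\text{2. }\rho'=\rho^*_T,\qquad\text{3. }\rho^*_\cE=\rho'
\end{equation*}
are equivalent. If $\cJ(\rho,\bz)=\cU(\bz)\rho\,\cU(\bz)^\dagger$ with $\cU(\bz)$ unitary, they are also equivalent to
\begin{equation*}
\text{4. }[\rho',\cU(\bz)]=[\rho^*_T,\cU(\bz)]=0\text{ for all }\bz.
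\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The constant sequence $\rho^*_\cE$ is a solution for every input, and solutions are unique.

(ii) The state equation reads $\rho^*_T=\cE(\rho')$, so $\rho'=\cE^{-1}(\rho^*_T)$ for every $\bz$. Substituting for $\rho^*_T$ turns condition 1 into $\cE(\rho^*_\cE)=\cE(\rho')$ and condition 2 into $\rho'=\cE(\rho')$. Both are equivalent to condition 3, the first because $\cE$ is injective and the second because its fixed state is unique. In the unitary case, condition 2 says that $\rho^*_T$ commutes with every $\cU(\bz)$. When it holds, $\rho'=\rho^*_T$ does too.
\end{proof}

\section{Discussion}\label{sec:disc}

Local injectivity of a contractive filter around a constant output follows from two facts. The averaged Jacobian keeps full rank when the state and the two inputs move slightly, and contraction keeps the state in a small ball for all times. Treating the state as one more variable of a continuous matrix function removes the uniformity problem that occupied most of the original proof.

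The same matrix explains why the global question is harder: Jacobians of full rank can average to zero along a long segment, as they do in Example~\ref{ex:global}. For the design of quantum reservoirs, a pointwise rank test at a fixed point certifies that nearby input sequences are distinguished. Over an entire convex input range, the test should be applied to the averaged Jacobian, and for scalar inputs it is then both necessary and sufficient.

\end{document}
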